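# ProxyCP: Conformal Coverage on Latent Topics That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal methods for high-dimensional data calibrate on an estimated latent embedding. Their guarantees reach the true latent variables only when that estimate is accurate. We ask whether the latent space has to be learned at all. For the admixture model, we give a calibration rule that uses a few held-out words per document. It has finite-sample coverage under shifts of the true topic weights, whatever embedding is supplied, and two words suffice for coverage on every hidden class. We then determine the sample size at which a valid method can approach the oracle prediction set. For hidden classes and a vocabulary of size $p$, it is $p^{4/5}$ in general and $p^{2/3}$ for flat word frequencies. For polynomial shifts of even degree $j$, the exponents are $2j/(2j+1)$ and $j/(j+1)$. The upper and lower bounds match without logarithmic factors. All these thresholds are $o(p)$, a regime in which, in the worst case, no embedding carries information about the topic of a new document.

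## 1 Introduction

Conformal prediction converts a trained predictor into prediction sets with finite-sample guarantees. Its split form (Papadopoulos et al., 2002) computes scores $S_i=S(X_i,Y_i)$ on $n$ calibration points and retains the responses whose score is below an empirical quantile. The resulting set covers $Y_{n+1}$ with probability at least $1-\alpha$, on average over the population.

An average can hide subpopulations that are rarely covered. Informative distribution-free coverage given a continuous covariate is impossible (Vovk, 2013; Barber et al., 2021), so Gibbs et al. (2025) require coverage under a class of reweightings of the covariates. Liu et al. (2025) carry this approach to $p\gg n$ with SpeedCP, which reweights an estimated low-rank embedding. Their running example is the admixture model, where a document has hidden weights $W\in\Delta^{K-1}$ over $K$ topics. They prove coverage given the estimated cluster, and transfer their guarantees to the true embedding when the estimation error is small.

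For short documents with $p\gg n$, however, that error need not be small. The estimated cluster can be asymptotically independent of the true one (Proposition 2.6). This raises the question of the present paper: *how many labelled documents are needed for informative coverage on the true latent variable, and can that number be too small to learn the topics?*

To state the goal, let $j=2r$ and let $\mathcal S_j$ be the sums of squares of polynomials in $W$ of degree at most $r$. Write $\mathbb P_f$ when the law of the test unit is reweighted by $f(W)/\mathbb Ef(W)$, assuming $\mathbb Ef(W)>0$. We require

$$\mathbb P_f\big(Y_{n+1}\in\hat C\big)\ge1-\alpha\qquad\text{for all }f\in\mathcal S_j.\tag{1}$$

In a *class model*, where $W$ is one-hot, (1) with $j=2$ is exactly coverage on every hidden class. For mixed membership, larger $j$ gives finer localization on the simplex.

If every topic has collision probability at most $\kappa$, the answer is

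$$n_j^*=\min\Big\{p^{\frac{2j}{2j+1}},\ (p^2\kappa)^{\frac{j}{j+1}}\Big\}.\tag{2}$$

**Contributions.**

- *Methods:* We introduce ProxyCP, which satisfies (1) for every sample size, every set of topics and every embedding. Validity needs no latent labels, anchor words or separation condition.
- *Algorithm:* The cutoff comes from one scan of small eigenvalue problems. An embedding that vanishes on almost the whole vocabulary is enough to make it accurate.
- *Theory:* A valid method can approach the oracle set if and only if $n/n_j^*\to\infty$. Above this threshold we find the optimal rate for training-conditional cutoffs. Below it, every valid method can be longer than the oracle by an arbitrarily large factor.

**Related Literature.** Hore and Barber (2025) and Zhang and Candès (2024) condition on auxiliary variables that their methods generate and observe. Wang et al. (2025) treat unknown subpopulation shifts, with guarantees that use group labels in calibration and a Bayes-optimal, multicalibrated or multiaccurate group classifier. Sesia et al. (2025) correct for noisy labels using knowledge of the noise mechanism. Zheng et al. (2026) construct sets for the latent variable itself from candidate response laws. Here $W$ is never observed, and the channel from $W$ to the words is unknown and may be unlearnable.

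Identification from conditionally independent views is classical (Allman et al., 2009; Anandkumar et al., 2014). Steinhardt and Liang (2016) use it to estimate risk without labels. Zhu et al. (2023), the closest work in this direction, estimate fairness metrics from three proxies with a nonsingular transition matrix. We add validity that is uniform over degenerate proxies, and optimal sample sizes when the proxies must themselves be learned. Our cutoff combines test inversion for weak instruments (Anderson and Rubin, 1949), the scan of Bates et al. (2021), and the sum-of-squares densities of Lasserre (2011).

Huang et al. (2018) show that $\Omega(p)$ *unlabelled* bigrams are needed even to tell two topics from one. Estimation below the learning threshold is known in other problems (Batu et al., 2013; Kong and Valiant, 2018). Our lower bound borrows moment matching, and the masking of rare symbols by frequent ones, from distribution testing (Valiant, 2011; Diakonikolas and Kane, 2016). We apply these ideas to a graph of documents linked by shared words.

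## 2 Methods

A unit is a tuple $(W,X,Y,V)$. The weights $W$ are hidden, $X$ is the input of the predictor, and $V=(V_1,\dots,V_m)\in[p]^m$ lists $m\ge j$ words that the score does not read. For example, $X$ may be the rest of the document. The real-valued score $S=S(X,Y)$ is fixed in advance. We observe $(X,Y,V)$ on two samples $\mathcal D_{\rm split}$ and $\mathcal D_{\rm calib}$ of $n$ units each, and $(X,V)$ on the test unit.

**Assumption 1.** The units are i.i.d. Given $(W,X,Y)$, the words are i.i.d. with law $\sum_kW_k\zeta_k$, where the topics $\zeta_1,\dots,\zeta_K$ are unknown distributions on $[p]$.

This assumption is in force throughout. It places no restriction on the law $P$ of $(W,X,Y)$. The oracle cutoff at level $\beta\in(0,1)$ is

$$q_j(\beta)=\min\{t:\ P_f(S>t)\le\beta\ \text{ for all }f\in\mathcal S_j\}.$$

Thus $q_0$ is the marginal quantile, and in a class model $q_2$ is the largest class quantile. Since polynomials are dense in $L^2$, $q_j(\beta)$ increases with $j$ to the smallest $t\le\infty$ such that $P(S>t\mid W)\le\beta$ almost surely.

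For efficiency results only, we fix $\sigma\in(0,1/4]$. For $\kappa\in[2K/p,1]$, let $\mathcal Z(p,\kappa)$ be the topics satisfying

$$\Big\|\sum_ka_k\zeta_k\Big\|_1\ge\sigma\|a\|_2\ \text{ for all }a\in\mathbb R^K,\qquad\max_k\|\zeta_k\|_2^2\le\kappa .$$

The choice $\kappa=1$ leaves word frequencies unrestricted, and $\kappa\asymp1/p$ makes them flat. Define

$$\rho=\frac{(n/(n+p))^2}{\min(1,n\kappa)},\qquad n_{\rm eff}=n\rho^{\,j}.$$

For $n\le p$, $n_{\rm eff}$ is of the order of

$$\max\Big\{\big(n/p^{\frac{2j}{2j+1}}\big)^{2j+1},\ \big(n/(p^2\kappa)^{\frac j{j+1}}\big)^{j+1}\Big\}.$$

For $n>p$ it is of order $n$. Hence, as $n,p\to\infty$, $n_{\rm eff}$ tends to $\infty$ or to $0$ exactly when $n/n_j^*$ does.

### 2.1 Algorithm: ProxyCP

An *embedding* is any map $h$ from $[p]$ to the unit ball of $\mathbb R^K$. Writing $\zeta(v)=(\zeta_1(v),\dots,\zeta_K(v))^\top$, we have

$$\mathbb E[h(V_1)\mid W,X,Y]=AW,\qquad A=\sum_vh(v)\zeta(v)^\top .$$

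All systematic error in the embedding is therefore contained in one unknown matrix $A$. The class $\mathcal S_j$ is invariant under invertible linear maps, so we never need to estimate $A$. We call a unit *active* if $h(V_1),\dots,h(V_j)$ are all nonzero, and write $\theta$ for the probability of this event given $h$.

#### 2.1.1 A Weak Embedding from the Scores

Draw $\tau_1,\dots,\tau_K$ independently and uniformly from $[0,1]$, and define $\ell:\mathbb R\to\mathbb R^K$ by

$$\ell_k(s)=K^{-1/2}\exp\{-\tau_k(1/2+\arctan(s)/\pi)\}.$$

Let $h(v)$ be the average of $\ell(S_i)$ over the units of $\mathcal D_{\rm split}$ whose first word is $v$. Set $h(v)=0$ if there are none.

**Proposition 2.1.** *Suppose the $K$ measures $\mathbb E[W_k\mathbf 1\{S\in\cdot\}]$ are linearly independent. Then $\lambda:=s_{\min}(\mathbb E[\ell(S)W^\top])>0$ for almost every $\tau$. For such $\tau$, any $\zeta\in\mathcal Z(p,\kappa)$, and $\gamma=\sigma^2n/(n+p)$,*

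$$\mathbb P\Big(s_{\min}(A)<\frac{\lambda\gamma}2\Big)\le\frac{64K}{n\gamma\lambda^2},\qquad\mathbb E\,\theta^{1/j}\le K\min(1,n\kappa).$$

This embedding is nonzero on at most $n$ words. Nevertheless, $A$ has full rank with high probability once $n\gg\sqrt p$.

#### 2.1.2 A Matrix Test for Constructing Prediction Sets

For a calibration unit $i$, let $u_i$ and $u_i'$ be the orthogonal projections onto symmetric tensors of

$$h(V_{i1})\otimes\dots\otimes h(V_{ir})\qquad\text{and}\qquad h(V_{i,r+1})\otimes\dots\otimes h(V_{ij}).$$

Let $N$ be the number of active calibration units. Given $\beta,\delta\in(0,1)$, define

$$B_i=\tfrac12\big(u_iu_i'^\top+u_i'u_i^\top\big),\qquad M(t)=\sum_{i=1}^n\big(\beta-\mathbf 1\{S_i>t\}\big)B_i,$$

$$\hat q=\inf\Big\{t:\ \lambda_{\min}(M(s))>\sqrt{2N\log(1/\delta)}\ \text{ for all }s\ge t\Big\},\tag{3}$$

with $\inf\emptyset=\infty$.

To see why this works, take a class model with class probabilities $\omega_k$ and $j=2$. Then

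$$\mathbb EM(t)=n\,A\,\operatorname{diag}\Big(\omega_k\big[\beta-P(S>t\mid W=e_k)\big]\Big)A^\top .$$

This matrix is positive definite exactly when $A$ is invertible and every class has miscoverage below $\beta$. A single test certifies both the embedding and the coverage.

> **Algorithm 1 (ProxyCP).**
>
> 1. Fit $h$ on $\mathcal D_{\rm split}$.
> 2. Form $B_i$ for the active units of $\mathcal D_{\rm calib}$.
> 3. Scan their scores downward, updating $M(t)$, until the inequality in (3) fails.
> 4. Return $\hat C(x)=\{y:S(x,y)\le\hat q\}$.

**Computational Complexity.** After sorting, the scan solves at most $N+1$ eigenvalue problems of dimension $\binom{K+r-1}{r}$, which equals $K$ when $j=2$. The same cutoff serves all test points. Local adaptivity can be retained by using the score $S-\hat g(X)$, where $\hat g$ is a kernel quantile fit on separate data.

### 2.2 Coverage Under Latent Shift

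In this subsection $h$ is any embedding independent of $\mathcal D_{\rm calib}$ and the test unit. Probabilities are conditional on $h$.

**Theorem 2.2.** *For all $n,p,P,\zeta$ and $h$,*

$$\mathbb P\big(\hat q\ge q_j(\beta)\big)\ge1-\delta .$$

*In particular, ProxyCP with $\delta<\alpha$ and $\beta=\alpha-\delta$ satisfies (1).*

The quality of the embedding affects only the size of the set. Let $\mu$ be the minimum of $\mathbb E\langle a,W^{\otimes r}\rangle^2$ over symmetric tensors $a$ of unit norm. In a class model with $j=2$, $\mu=\min_k\omega_k$.

**Theorem 2.3.** *If $\mu>0$ and $A$ is invertible, then for $0<\varepsilon<\beta$,*

$$\mathbb P\big(\hat q>q_j(\beta-\varepsilon)\big)\le\frac{5+\sqrt{2\log(1/\delta)}}{\varepsilon\,\mu\,s_{\min}(A)^j}\sqrt{\frac\theta n}.$$

Both proofs use only that the vectors $h(V_{il})$ lie in the unit ball and are conditionally independent with mean $AW_i$. For long documents, each can be replaced by an average over its own block of words.

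### 2.3 Optimal Sample Size

We now fix $K\ge2$, an even $j\ge2$, $m\ge j$ and the law $P$, and let $n,p\to\infty$. The parameter $\kappa$ may vary. Write $q=q_j(\alpha)$.

**Assumption 2.** The score has no atoms, the measures $\mathbb E[W_k\mathbf 1\{S\in\cdot\}]$ are linearly independent, and $q_j(\alpha)>q_{j-2}(\alpha)$. For some $c>0$, one of the following holds almost surely.

- (i) The law of $W$ given $(X,Y)$ is at least $c$ times the uniform law on the simplex.
- (ii) $j=2$, $W$ is one-hot, and $P(W=e_k\mid X,Y)\ge c$ for all $k$.

The inequality $q_j>q_{j-2}$ says that degree $j$ matters. Conditions (i) and (ii) say that $(X,Y)$ does not reveal $W$.

A *method* is any measurable, possibly randomized rule that forms a set $\hat C$ from the labelled data and $(X_{n+1},V_{n+1})$. It is *valid* if (1) holds for every law of $(W,X,Y)$ and every $\zeta\in\mathcal Z(p,\kappa)$. It is *sharp at $P$* if it asymptotically adds nothing to the oracle set:

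$$\sup_{\zeta\in\mathcal Z(p,\kappa)}\mathbb P\big(Y_{n+1}\in\hat C,\ S_{n+1}>q\big)\to0 .$$

**Theorem 2.4.** *Under Assumption 2, a valid method that is sharp at $P$ exists if and only if $n/n_j^*\to\infty$. In that case ProxyCP is such a method, with the embedding of Section 2.1.1, $\delta=\min(\alpha/4,1/n_{\rm eff})$ and $\beta=\alpha-\delta$.*

The lower bound holds at each such $P$, even for methods designed with that $P$ in mind. In case (ii), it holds even if validity is required only for class models. The proof also shows that with $m<j$ words no sample size suffices.

Above the threshold, $n_{\rm eff}$ plays the role of the sample size. Let $e(t)=P(q<S\le t)$ be the excess coverage of a cutoff $t$.

**Theorem 2.5.** *Suppose Assumption 2 holds, $n_{\rm eff}\to\infty$ and $n=o(p)$. Fix $\delta\in(0,1/3)$. ProxyCP with $\beta=\alpha$ and the embedding of Section 2.1.1 has $e(\hat q)=O_{\mathbb P}(n_{\rm eff}^{-1/2})$, uniformly over $\mathcal Z(p,\kappa)$.*

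*Conversely, let $\tilde q$ be any cutoff computed from the labelled data such that $\mathbb P(\tilde q\ge q_j(\alpha))\ge1-\delta$ for every law and every $\zeta\in\mathcal Z(p,\kappa)$. There is $c'>0$ such that, for large $n$ and some $\zeta\in\mathcal Z(p,\kappa)$,*

$$\mathbb P\big(e(\tilde q)\ge c'n_{\rm eff}^{-1/2}\big)\ge1-3\delta .$$

Throughout this range of $n$, the latent space itself can be out of reach.

**Proposition 2.6.** *If $n=o(p)$, there is a prior on the topics, with mass $1-o(1)$ on $\mathcal Z(p,\kappa)$, with the following property. For every $P$, the labelled data and the test words are jointly independent of $(W_{n+1},X_{n+1},Y_{n+1})$, up to $O(n/p)$ in total variation.*

Under this prior, with no $X$ and a continuous score, even split conformal prediction has asymptotic coverage $1-\alpha$ on every estimated cluster of nonvanishing probability. It can still miss a true class of mass below $\alpha$ entirely.

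## 3 Examples

The table evaluates (2).

| Guarantee | Flat frequencies | Arbitrary frequencies |
|---|---|---|
| Every hidden class, or $j=2$ | $p^{2/3}$ | $p^{4/5}$ |
| $j=4$ | $p^{4/5}$ | $p^{8/9}$ |
| $j=6$ | $p^{6/7}$ | $p^{12/13}$ |

**One Law with Every Threshold.** Let $K=2$, omit $X$, and let $W_1$ be uniform on $[0,1]$. Let $S=Y\in[0,1]$ have conditional density $1+(2W_1-1)(2s-1)/2$. The maximum of $\mathbb E_f[2W_1-1]$ over $\mathcal S_{2r}$ is the largest zero $x_r$ of the Legendre polynomial of degree $r+1$. Hence $q_{2r}(\alpha)$ solves $(1-t)(1+x_rt/2)=\alpha$, and it increases strictly with $r$. Assumption 2 holds for every even $j$.

**Interval Length Below the Threshold.** Again let $K=2$, omit $X$, and take $W_1$ uniform and $S=Y\in[0,1+R]$, where $R>0$ is arbitrary. Given $W$, let $Y$ be uniform on $(1,1+R]$ with probability $\alpha W_1/2$, and uniform on $[0,1]$ otherwise.

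**Proposition 3.1.** *If $n/n_j^*\to\infty$, the ProxyCP set of Theorem 2.4 is contained in $[0,1]$ with probability tending to one, uniformly over $\mathcal Z(p,\kappa)$. If $n/n_j^*\to0$, then for every valid method there are topics in $\mathcal Z(p,\kappa)$ under which $\hat C\cap(1,1+R]$ has expected length at least $(1-\alpha-o(1))R$.*

## 4 Limitations and Future Directions

(1) The held-out words must be independent of $(X,Y)$ given $W$. This holds in the simulation model of Liu et al. (2025), but fails if those words affect the response directly. (2) The number of topics is assumed known. Overstating it preserves validity but makes $A$ singular, so the set is trivial with probability at least $1-\delta$. (3) The thresholds concern fixed $m$, $K$ and $j$, and we have not determined their dependence on these quantities. (4) Theorem 2.5 concerns training-conditional cutoffs. The weaker guarantee (1) might allow a faster rate. (5) We report no numerical experiments.

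## References

- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anandkumar, Ge, Hsu, Kakade and Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- Anderson and Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.
- Barber, Candès, Ramdas and Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
- Bates, Angelopoulos, Lei, Malik and Jordan (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.
- Batu, Fortnow, Rubinfeld, Smith and White (2013). Testing closeness of discrete distributions. *J. ACM* 60.
- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
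- Gibbs, Cherian and Candès (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Hore and Barber (2025). Conformal prediction with local weights: randomization enables robust guarantees. *JRSS B* 87.
- Huang, Kakade, Kong and Valiant (2018). Recovering structured probability matrices. *ITCS*. arXiv:1602.06586.
- Kong and Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lasserre (2011). A new look at nonnegativity on closed sets and polynomial optimization. *SIAM J. Optim.* 21.
- Liu, Jung, Wu, Jeong and Donnat (2025). SpeedCP: Fast kernel-based conditional conformal prediction. arXiv:2509.24100.
- Papadopoulos, Proedrou, Vovk and Gammerman (2002). Inductive confidence machines for regression. *ECML*.
- Sesia, Wang and Tong (2025). Adaptive conformal classification with noisy labels. *JRSS B* 87.
- Steinhardt and Liang (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
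- Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
- Vovk (2013). Conditional validity of inductive conformal predictors. *Mach. Learn.* 92.
- Wang, Yaldiz, Bakman and Karimireddy (2025). Conformal prediction adaptive to unknown subpopulation shifts. arXiv:2506.05583.
- Zhang and Candès (2024). Posterior conformal prediction. arXiv:2409.19712.
- Zheng, Zhou and Zhu (2026). Conformal inference for latent variables. arXiv:2608.03607.
- Zhu, Yao, Sun, Li and Liu (2023). Weak proxies are sufficient and preferable for fairness with missing sensitive attributes. *ICML*. arXiv:2210.03175.

# Appendix

## A Notation

We write $s_{\min}$ for the smallest singular value, $\|\cdot\|_F$ for the Frobenius norm, and $\omega=\mathbb EW$. Constants $C$ may change between lines. They do not depend on $n,p,\kappa$ or $\zeta$.

A *slot* is one of the $m$ word positions of a unit. We generate its word by drawing a *topic label* from $W$ and then a word from that topic.

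## B Details for the Admixture Model

### B.1 Proof of Proposition 2.1

Let $\Lambda=\mathbb E[\ell(S)W^\top]$. By uniqueness of Laplace transforms, the $K$ analytic functions

$$t\mapsto\mathbb E\big[W_k\exp\{-t(1/2+\arctan(S)/\pi)\}\big]$$

are linearly independent on $[0,1]$. So $\det\Lambda$ is an analytic function of $\tau$ that is not identically zero, and it is nonzero almost everywhere. Fix such a $\tau$.

Let $\bar\zeta(v)=\omega^\top\zeta(v)$. All $\omega_k$ are positive, so words with $\bar\zeta(v)=0$ can be discarded. The probability that $v$ occurs as a first word in $\mathcal D_{\rm split}$ is

$$\varphi(v)=1-(1-\bar\zeta(v))^n\ge\frac{n\bar\zeta(v)}{1+n\bar\zeta(v)}.\tag{4}$$

Since $\mathbb E[\ell(S)\mid V_1=v]=\Lambda\zeta(v)/\bar\zeta(v)$, we obtain

$$\mathbb EA=\Lambda\Gamma,\qquad\Gamma=\sum_v\frac{\varphi(v)}{\bar\zeta(v)}\zeta(v)\zeta(v)^\top .$$

By Cauchy–Schwarz and (4),

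$$\sigma^2\|a\|_2^2\le\Big(\sum_v|a^\top\zeta(v)|\Big)^2\le a^\top\Gamma a\sum_v\frac{\bar\zeta(v)}{\varphi(v)}\le a^\top\Gamma a\,(1+p/n).$$

Thus $\Gamma\succeq\gamma I$.

Deleting a unit whose first word is $v$ changes only $h(v)$. The change is at most $2/(1+N_v)$, where $N_v\sim\mathrm{Bin}(n-1,\bar\zeta(v))$ counts the other units with that first word. Moreover,

$$\mathbb E\frac1{(1+N_v)^2}\le\mathbb E\frac2{(1+N_v)(2+N_v)}\le\frac2{(n\bar\zeta(v))^2}.$$

The Efron–Stein inequality therefore gives

$$\mathbb E\|(A-\Lambda\Gamma)a\|_2^2\le\frac4n\sum_v\frac{(a^\top\zeta(v))^2}{\bar\zeta(v)}\min\{(n\bar\zeta(v))^2,2\}\le\frac{16}n\,a^\top\Gamma a .$$

The last step uses (4) and $\min(x^2,2)\le4x/(1+x)$. Summing over the columns $a$ of $\Gamma^{-1}$ yields

$$\mathbb E\|A\Gamma^{-1}-\Lambda\|_F^2\le\frac{16K}{n\gamma}.$$

When this norm is at most $\lambda/2$, we have $s_{\min}(A)\ge\lambda\gamma/2$. Markov's inequality proves the first bound.

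For the second bound, $\theta^{1/j}\le\max_k\zeta_k(\operatorname{supp}h)\le1$, and $\mathbb E\zeta_k(\operatorname{supp}h)\le n\langle\bar\zeta,\zeta_k\rangle\le n\kappa$. ∎

### B.2 A Prior on the Topics

Suppose $n=o(p)$, and set

$$C_1=4eK,\qquad D=4(2C_1^2)^{2m},$$

$$G=\max\{\lceil1/\kappa\rceil,\lceil4eDm^2n\rceil\},\qquad L=\lfloor p/(KG)\rfloor .$$

For large $n$ we have $L\ge1$ and $L\ge p/(2KG)$. Consequently

$$\frac n{GL^2}\le\frac{4K^2nG}{p^2}\le C\rho .\tag{5}$$

Arrange $GLK$ of the words into $G$ *cells*. Each cell has $L$ *blocks*, and each block has $K$ *letters* indexed modulo $K$. Every topic gives mass $1/G$ to every cell. Independently, each cell has one of two equally likely types.

- *Light.* Each block receives an independent uniform shift $s$. Within the cell, topic $k$ chooses a uniform block and emits its letter $k+s$.
- *Heavy.* Draw $J\in[L]$ with $\mathbb P(J=d)\ge2^{-d}$ for all $d\in[L]$, then a uniform set of $J$ blocks. Within the cell, all topics are uniform on the $JK$ words of these blocks.

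No word has probability above $1/G$, so $\|\zeta_k\|_2^2\le\kappa$. On light cells the topics have disjoint supports. With probability $1-o(1)$ at least a third of the cells are light, and then

$$\Big\|\sum_ka_k\zeta_k\Big\|_1\ge\tfrac13\|a\|_2\quad\text{for all }a.\tag{6}$$

In particular, $\zeta\in\mathcal Z(p,\kappa)$ with probability $1-o(1)$.

### B.3 Proof of Proposition 2.6

The cell types and the blocks visited by the slots are independent of all variables $(W_i,X_i,Y_i)$ and all topic labels. Let $\mathcal E$ be the event that no test slot shares a block of a light cell with another slot. A union bound gives

$$\mathbb P(\mathcal E^c)\le\frac{m^2(2n+1)}{GL}=O(n/p).$$

Condition on types and blocks for which $\mathcal E$ holds. A test letter in a heavy cell is uniform. A test letter in a light cell is masked by a uniform shift used by no other slot. The test letters are therefore independent of the labelled data and of $(W_{n+1},X_{n+1},Y_{n+1})$ jointly. So the asserted independence holds exactly given $\mathcal E$. ∎

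## C Theoretical Proof

### C.1 Proof of Theorem 2.2

For a symmetric tensor $a$, let $g_a(w)=\langle a,(Aw)^{\otimes r}\rangle$. Conditional independence of the words gives

$$\mathbb E[a^\top B_ia\mid W_i,X_i,Y_i]=g_a(W_i)^2.\tag{7}$$

Also $\|B_i\|_F\le1$, and $B_i=0$ for inactive units.

Fix $t<q_j(\beta)$. We claim that some unit tensor $a$, not depending on $\mathcal D_{\rm calib}$, satisfies

$$\mathbb E\big[g_a(W)^2(\beta-\mathbf 1\{S>t\})\big]\le0.\tag{8}$$

If $A$ is singular, take $a=b^{\otimes r}$ for a unit vector $b$ with $A^\top b=0$.

Suppose $A$ is invertible. Some $f\in\mathcal S_j$ has $\mathbb E[f(W)(\beta-\mathbf 1\{S>t\})]<0$, and so does one of its squares $g^2$. Since $\sum_kW_k=1$, we can write $g(W)=\langle a_0,W^{\otimes r}\rangle$ with $a_0$ symmetric. Taking $a$ proportional to $(A^{-\top})^{\otimes r}a_0$ proves (8).

Now condition on the set of active units. Their terms $(\beta-\mathbf 1\{S_i>t\})a^\top B_ia$ are i.i.d. and lie in $[-1,1]$. Because inactive units contribute zero, (7) and (8) show that these terms have nonpositive conditional mean. Hoeffding's inequality gives

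$$\mathbb P(\hat q<t)\le\mathbb P\Big(a^\top M(t)a>\sqrt{2N\log(1/\delta)}\Big)\le\delta .$$

Let $t\uparrow q_j(\beta)$ to obtain the first claim. Finally,

$$\mathbb P_f(S_{n+1}>\hat q)\le\delta+P_f(S>q_j(\beta))\le\delta+\beta .\qquad∎$$

### C.2 Proof of Theorem 2.3

For $t\ge q_j(\beta-\varepsilon)$ and a unit tensor $a$, equation (7) gives

$$a^\top\mathbb EM(t)\,a\ge n\varepsilon\,\mathbb Eg_a(W)^2\ge n\varepsilon\mu\,s_{\min}(A)^j .$$

Let $\Delta=\sup_t\|M(t)-\mathbb EM(t)\|_F$. The term $\beta\sum_iB_i$ contributes at most $\sqrt{n\theta}$ to $\mathbb E\Delta$.

For the other term, symmetrize with independent signs $\epsilon_i$, at the cost of a factor $2$. Given the data, the sums $\sum_i\epsilon_i\mathbf 1\{S_i>t\}B_i$ are partial sums in decreasing order of the scores. By Doob's $L^2$ inequality, their maximal norm has mean at most $2\sqrt N$. Since $\mathbb EN=n\theta$, we get $\mathbb E\Delta\le5\sqrt{n\theta}$.

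If $\hat q>q_j(\beta-\varepsilon)$, the inequality in (3) fails at some $s\ge q_j(\beta-\varepsilon)$. Hence

$$\Delta+\sqrt{2N\log(1/\delta)}\ge n\varepsilon\mu\,s_{\min}(A)^j .$$

Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 2.4

Call a law $P'$ an *$\varepsilon$-twin* of $P$ if both give $(X,Y)$ the same law and, almost surely given $(X,Y)$:

- the moments of $W$ of degree at most $j-1$ agree;
- the laws of the $m$ topic labels are within $\varepsilon$ in total variation.

The first condition implies that any $j-1$ labels of a unit have the same conditional law under $P$ and $P'$. We use two lemmas, proved in Section C.6.

**Lemma C.1.** *Under Assumption 2 there are $c_1,c_2,C>0$ with the following properties.*

*(a) For $0<\varepsilon<\alpha$, $e(q_j(\alpha-\varepsilon))\le\varepsilon/c_1$.*

*(b) For every small $\varepsilon>0$, there are a $C\varepsilon$-twin $P'$ of $P$ and $f\in\mathcal S_j$ such that $f(W)\le C\,\mathbb E'f(W)$ almost surely under $P'$, and*

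$$P'_f(S>q)\ge\alpha+c_2\varepsilon .$$

*In case (ii), for topics satisfying (6), $P'$ generates a class model with topics in $\mathcal Z(p,\kappa)$, and $f$ is a class indicator.*

**Lemma C.2.** *Let $n=o(p)$ and let $P'$ be an $\varepsilon$-twin of $P$. Let $\mathbb Q,\mathbb Q'$ be the corresponding laws of $(X,Y,V)$ on all $2n+1$ units, with topics drawn from the prior of Section B.2. Put $\xi=C\varepsilon^2(n_{\rm eff}+\rho)$ for a suitable constant $C$. Then, for every event $\mathcal A$ and $x>0$,*

$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\sqrt{2\xi},\qquad\mathbb Q'(\mathcal A)\le\xi/x+\sqrt{e^x\,\mathbb Q(\mathcal A)} .$$

Both bounds remain true when a method's independent randomness is included in the observations.

**Sufficiency.** Suppose $n_{\rm eff}\to\infty$. Since $\kappa\ge1/p$, we have $\rho\le n/(n+p)$, so $n\gamma\ge\sigma^2n_{\rm eff}\to\infty$. Assumption 2 gives $\mu>0$.

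Fix $\eta>0$. By Proposition 2.1 and Markov's inequality, for large $n$ and outside an event of probability $\eta$,

$$s_{\min}(A)\ge c_\eta\frac n{n+p},\qquad\theta\le C_\eta\min(1,n\kappa)^j .$$

Theorem 2.3 then gives, uniformly over $\mathcal Z(p,\kappa)$,

$$\mathbb P\big(\hat q>q_j(\beta-\varepsilon)\big)\le\eta+\frac{C_\eta}\varepsilon\sqrt{\frac{\log(e/\delta)}{n_{\rm eff}}}.\tag{9}$$

With the stated $\delta$ and $\beta$, it follows that $\hat q\le q_j(\alpha-2\varepsilon)$ with probability tending to one, for each small fixed $\varepsilon$. Lemma C.1(a) gives sharpness, and Theorem 2.2 gives validity.

**Necessity.** Otherwise, pass to a subsequence on which $n_{\rm eff}$ is bounded. Then $n=o(p)$. Fix a small $\varepsilon$, and take $P'$ and $f$ from Lemma C.1(b).

Suppose a valid method is sharp at $P$, and let $\mathcal A=\{Y_{n+1}\in\hat C,\ S_{n+1}>q\}$. The prior concentrates on $\mathcal Z(p,\kappa)$, so $\mathbb Q(\mathcal A)\to0$. Since $\xi$ is bounded, Lemma C.2 gives $\mathbb Q'(\mathcal A)\to0$.

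Average the validity inequality for $P'$ over the prior. This yields

$$1-\alpha-o(1)\le P'_f(S\le q)+C\,\mathbb Q'(\mathcal A)\le1-\alpha-c_2\varepsilon+o(1),$$

a contradiction.

If $m<j$, the laws $P$ and $P'$ generate identical observations for every $\zeta$. The same contradiction then holds without any restriction on $n$. ∎

### C.4 Proof of Theorem 2.5

The upper bound follows from (9) and Lemma C.1(a), taking $\varepsilon$ to be a large multiple of $n_{\rm eff}^{-1/2}$.

For the lower bound, apply Lemma C.1(b) with $\varepsilon=c_0n_{\rm eff}^{-1/2}$. Since $\rho\le1$, Lemma C.2 gives $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\delta$ for small enough $c_0$.

With $\mathbb Q'$-probability at least $1-\delta-o(1)$, the cutoff satisfies $P'_f(S>\tilde q)\le\alpha$. This forces $P'_f(q<S\le\tilde q)\ge c_2\varepsilon$. The score has the same law under $P$ and $P'$, so $e(\tilde q)\ge c_2\varepsilon/C$.

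The last event therefore has $\mathbb Q$-probability at least $1-2\delta-o(1)$. For large $n$, it has probability at least $1-3\delta$ under some $\zeta\in\mathcal Z(p,\kappa)$. ∎

### C.5 Proof of Proposition 3.1

Here $\mu>0$ and $q_j(\alpha/2)\le1$. The two measures in Proposition 2.1 are linearly independent, because $W_1$ has different means on $\{Y\le1\}$ and $\{Y>1\}$. The derivation of (9) needs nothing more. Taking $\varepsilon=\alpha/4$ proves the first claim.

For the second claim, note that the law of $W_1$ given $Y=y$ is the same for all $y\le1$. Define $P'$ by replacing this law with its $r$-point Gauss quadrature. Moments through degree $2r-1=j-1$ are preserved, so $P'$ is a $1$-twin of $P$.

Let $f$ be the square of the degree-$r$ polynomial vanishing at the quadrature nodes. Under $P'_f$, the response is uniform on $(1,1+R]$. Validity and Proposition 2.6 give

$$1-\alpha-o(1)\le R^{-1}\,\mathbb E_{\mathbb Q'}\big|\hat C\cap(1,1+R]\big| .$$

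Since $n_{\rm eff}\to0$ and $\rho\to0$, Lemma C.2 allows us to replace $\mathbb Q'$ by $\mathbb Q$. The length is at most $R$, so topics outside $\mathcal Z(p,\kappa)$ contribute $o(1)$. ∎

### C.6 Some Technical Proofs

#### Proof of Lemma C.1

There is $c_1>0$ such that $\mathbb E[f(W)\mid X,Y]\ge c_1\mathbb Ef(W)$ for all $f\in\mathcal S_j$. In case (i), this follows from equivalence of the $L^1$ and supremum norms on polynomials of degree at most $j$ on the simplex. In case (ii) it is immediate. Hence

$$P_f(\mathcal B)\ge c_1P(\mathcal B)\quad\text{for every event }\mathcal B\text{ determined by }(X,Y).\tag{10}$$

*Part (a).* If $q\le t<q_j(\alpha-\varepsilon)$, some $f$ has $P_f(S>t)>\alpha-\varepsilon$. Then $P_f(q<S\le t)<\varepsilon$, and (10) gives $e(t)\le\varepsilon/c_1$. Since $S$ has no atoms, the bound extends to the endpoint.

*Part (b).* Write $q_-=q_{j-2}(\alpha)<q$. We have

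$$P(q_-<S\le q)>0,\tag{11}$$

since otherwise $q_-$ would satisfy the constraints defining $q$.

*Case (i).* For each $t<q$ there is a polynomial $g_t$ of degree at most $r$ with $\mathbb Eg_t^2=1$ and $P_{g_t^2}(S>t)>\alpha$. Let $t\uparrow q$ and take a convergent subsequence. As $S$ has no atoms, the limit $g$ satisfies $P_f(S>q)=\alpha$ for $f=g^2$.

By (10) and (11), $P_f(S>q_-)>\alpha$, so $f\notin\mathcal S_{j-2}$. Thus $f$ has degree exactly $j$ on the simplex.

Let $dw$ be the uniform law on the simplex. Let $u$ be $f$ minus its $L^2(dw)$ projection onto polynomials of degree at most $j-1$. Then $u$ is bounded and $\int uf\,dw=\int u^2\,dw>0$. Keep the law of $(X,Y)$, and define

$$P'(dw\mid X,Y)=P(dw\mid X,Y)+\varepsilon\mathbf 1\{S>q\}\,u(w)\,dw .$$

For small $\varepsilon$ this is a probability law and a $C\varepsilon$-twin of $P$. Moreover, $\mathbb E'f=1+O(\varepsilon)$ and

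$$\mathbb E'\big[f(W)(\mathbf 1\{S>q\}-\alpha)\big]=(1-\alpha)\,\varepsilon\,P(S>q)\int u^2\,dw .$$

Since $P(S>q)>0$, the claim follows.

*Case (ii).* Some class $k_*$ has $P(S>q\mid W=e_{k_*})=\alpha$, while (11) gives $P(S>q)<\alpha$. Keep the law of $(X,Y)$. Given $(X,Y)$, draw a class $k$ with probability

$$\frac{P(W=e_k\mid X,Y)-\varepsilon\omega_k}{1-\varepsilon},$$

and set $W=(1-\varepsilon)e_k+\varepsilon\omega$. This defines $P'$ for small $\varepsilon$. It preserves $\mathbb E[W\mid X,Y]$ and changes the conditional law of the labels by at most $(m+1)\varepsilon$.

Class $k$ still has probability $\omega_k$. The indicator of class $k_*$ is

$$f(W)=\Big(\frac{W_{k_*}-\varepsilon\omega_{k_*}}{1-\varepsilon}\Big)^2\in\mathcal S_2,$$

and

$$P'_f(S>q)=\frac{\alpha-\varepsilon P(S>q)}{1-\varepsilon}\ge\alpha+\varepsilon\big(\alpha-P(S>q)\big).$$

The observations follow a class model with topics $(1-\varepsilon)\zeta_k+\varepsilon\sum_l\omega_l\zeta_l$. These topics retain the bound $\kappa$ by convexity. Under (6), their separation constant is at least $(1-\varepsilon-\varepsilon\sqrt K)/3$, which exceeds $\sigma$ for small $\varepsilon$. ∎

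#### Proof of Lemma C.2

*Step 1: one cell.* Suppose $b\ge1$ given slots fall in a cell, with labels $z$. Consider a word sequence $v$ for these slots that uses $d$ distinct blocks. Put $U=(KL)^{-b}$.

If the cell is light, the probability $Q_{\rm light}(v\mid z)$ is either $0$ or $K^{b-d}U$. It equals $U$ when $d=b$.

If the cell is heavy, the probability does not depend on $z$. Considering only the event that the selected blocks are exactly the $d$ observed ones gives

$$Q_{\rm heavy}(v)\ge2^{-d}\binom Ld^{-1}(dK)^{-b}\ge(2e)^{-d}(L/d)^{b-d}\,U .$$

Write the overall probability as $Q_0(v)(1+\psi(v,z))$, where

$$Q_0=\frac{Q_{\rm heavy}+U}2,\qquad\psi=\frac{Q_{\rm light}-U}{Q_{\rm heavy}+U}.$$

If $d=b$, then $\psi=0$. Otherwise $|\psi|\le K^{b-d}(2e)^d(d/L)^{b-d}\le(2eK)^b\,b/L$. Also $1+\psi\ge1/(1+(2e)^b)$. In all cases,

$$|\psi|\le C_1^b/L,\qquad1+\psi\ge C_1^{-b},\qquad\psi=0\ \text{ if }b=1.\tag{12}$$

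*Step 2: one component.* The cells of the slots are i.i.d. uniform. They are independent of the topics, the labels and the variables $(W_i,X_i,Y_i)$. Condition on these cells, and join two units when they visit a common cell. Distinct components of this graph have independent observations under both laws.

Consider a component with $s$ units. Given their values of $(X,Y)$, the likelihood of their words relative to $\prod_cQ_0$ is

$$\mathcal L=\mathbb E\prod_c(1+\psi_c)=\sum_{\mathcal J}\mathbb E\prod_{c\in\mathcal J}\psi_c .$$

The expectation is over the labels, and $\mathcal J$ ranges over sets of the component's cells that each contain at least two slots. Define $\mathcal L'$ in the same way under $P'$.

The labels of different units are conditionally independent. A term is therefore the same in $\mathcal L$ and $\mathcal L'$ unless some unit has at least $j$ slots in the cells of $\mathcal J$.

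Call a unit *repeated* if two of its slots share a cell. Call it *linked* if it is not repeated and at least $j$ of its cells are visited by other units. There are three possibilities.

- If the component contains a repeated unit, every differing term has $|\mathcal J|\ge1$. Set $\nu=1$.
- If it contains a linked unit and no repeated unit, every differing term has $|\mathcal J|\ge j$. Set $\nu=j$.
- Otherwise $\mathcal L=\mathcal L'$.

There are at most $2^{ms}$ terms, and the joint label laws are within $s\varepsilon$ in total variation. In the first two cases, (12) gives

$$\Big(\frac{\mathcal L'}{\mathcal L}-1\Big)^2\le\Big(2s\varepsilon\,(2C_1^2)^{ms}L^{-\nu}\Big)^2\le\varepsilon^2D^sL^{-2\nu}.$$

Let $\Omega$ be the sum of these bounds over the components of the first two kinds. The law of $(X,Y)$ is common to $P$ and $P'$, so conditionally on the cells,

$$1+\chi^2(\mathbb Q'\,\|\,\mathbb Q)\le e^{\Omega}.\tag{13}$$

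*Step 3: the size of $\Omega$.* Condition on the cells of a fixed set $F$ of units. Suppose exactly $t$ other units are connected to $F$. Then they are spanned by a forest rooted in $F$.

There are at most $\binom{2n}t(|F|+t)^t$ choices of such units and their parents. Exposing parents first shows that each forest is present with probability at most $(m^2/G)^t$. The probability of this value of $t$ is therefore at most

$$e^{|F|+t}(2nm^2/G)^t\le e^{|F|}(2D)^{-t}.$$

Consequently, the size $s$ of the component of any unit in $F$ satisfies

$$\mathbb E[D^s\mid\text{cells of }F]\le2(eD)^{|F|}.\tag{14}$$

A given unit is repeated with probability at most $m^2/G$. We apply (14) with $F$ equal to that unit.

If a given unit is linked, then $j$ of its slots match the cells of $j$ distinct slots of other units. There are at most $(2nm^2)^j$ choices of these pairs, each of probability $G^{-j}$. For each choice we apply (14) to the at most $j+1$ units involved.

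Summing over units and using (5),

$$\mathbb E\Omega\le C\varepsilon^2n\Big[\frac1{GL^2}+\Big(\frac n{GL^2}\Big)^j\Big]\le C\varepsilon^2(\rho+n_{\rm eff})=\xi .$$

*Step 4: conclusion.* The cells have the same law under $\mathbb Q$ and $\mathbb Q'$. By (13), the conditional total variation is at most $\min\{1,\sqrt{e^\Omega-1}\}\le\sqrt{2\Omega}$. Jensen's inequality gives the first bound.

On $\{\Omega\le x\}$, Cauchy–Schwarz and (13) give

$$\mathbb Q'(\mathcal A\mid\text{cells})\le\sqrt{e^x\,\mathbb Q(\mathcal A\mid\text{cells})}.$$

Averaging over the cells, and using $\mathbb P(\Omega>x)\le\xi/x$, gives the second bound. ∎
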